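\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[left=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vone}{\bm{1}}
\newcommand{\sft}{\mathsf{s}}
\newcommand{\hrd}{\mathsf{h}}

\title{Truthful Regression with a Constant Approximation Ratio\\ for the Maximum and Top-$k$ Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People who supply the labels of a regression problem may misreport them to improve their own predictions. We ask how well a truthful learner, using no payments, can control the average of the $k$ largest of its $n$ errors. This loss is the empirical conditional value at risk, and for $k=1$ it is the maximum error. Least absolute deviations is truthful and has approximation ratio $n/k$. We give a randomized mechanism that is truthful in expectation and has ratio $4-2/k$ for every closed convex hypothesis class with a free intercept. The ratio does not depend on the number of agents or on the dimension. For $k=1$ convexity is unnecessary, and the ratio $2$ is the best constant possible, even for affine functions. No deterministic mechanism has a constant ratio. Our mechanism fits a band around the data and returns one of its two edges at random. The main difficulty is that agents can manipulate the width of the band. We remove this incentive by charging a heavy-tailed random price for width and making a random subset of the constraints hard.
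\end{abstract}

\section{Introduction}
\label{sec:intro}

Training labels are often reported by people who have a stake in the fitted model. A store manager who reports demand, for example, wants the forecast for her own store to be accurate. If the learner averages her report with others, she gains by overstating her disagreement with them. A learning rule is \emph{truthful} if no misreport ever helps the agent who makes it.

Truthful regression without payments has been studied since the work of Perote and Perote-Pe\~na~\cite{PP04} and of Dekel, Fischer and Procaccia~\cite{DFP10}. The latter showed that minimizing the total absolute error over a convex class is truthful. Chen, Podimata, Procaccia and Shah~\cite{CPPS18} studied how well truthful rules approximate the squared loss, and Huang, Pan, Mitzenmacher, Tambe and Chen~\cite{HPMTC26} recently obtained tight guarantees for that loss.

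Both of these losses sum over all agents. Here we consider the agents who are served worst, and measure a predictor by the average of its $k$ largest absolute errors. This is the empirical conditional value at risk~\cite{RU00}. It is used in learning under the name average top-$k$ loss~\cite{FLYH17}, and as a fairness criterion~\cite{WM19}. The case $k=1$ is the maximum cost, one of the two objectives with which Procaccia and Tennenholtz~\cite{PT13} began the study of approximate mechanism design without money. They solved it for facility location on a line, which is regression with constant functions. Recent work on the maximum cost in higher dimensions~\cite{BT26,HI26,NPS26} concerns Euclidean facility location, where every agent has an ideal value for the entire output. In regression each agent cares about a different linear functional of the output, and fitting one agent perfectly need not help the others.

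To our knowledge, it was open whether truthful regression can approximate these losses within a constant, even for affine functions and $k=1$. We show that it can, for every $k$ and every closed convex class with a free intercept.

\medskip
\noindent\textbf{Summary of Contributions.}
\begin{itemize}
\item We give a mechanism that is truthful in expectation and approximates the top-$k$ loss within $4-2/k$ (Theorem~\ref{thm:main}). It solves one convex program, with a minimum-norm tie-break. The best earlier bound that we know of in this generality is $n/k$.
\item For the maximum loss, the ratio is $2$ and the class need not be convex. The mechanism remains truthful if agents can also misreport their features (Proposition~\ref{prop:max}).
\item We prove lower bounds for affine regression (Theorem~\ref{thm:lower}). For each $k$, no constant below $2$ holds in all dimensions, and deterministic mechanisms have unbounded ratio.
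\item For the $\ell_q$ norm of the errors over the same convex classes, we obtain the ratio $4n^{(q-1)/q^2}$ (Corollary~\ref{cor:lq}), where least absolute deviations gives $n^{(q-1)/q}$.
\end{itemize}

\section{Problem Formulation}
\label{sec:formulation}

There are $n$ agents. Agent $i$ has a public feature vector $x_i$ and a private label $y_i\in\R$. A hypothesis class $\mathcal F$ enters the problem through its set of prediction vectors
\[
K:=\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}\subseteq\R^n .
\]
We always assume that $K$ is nonempty and closed, and that it has a \emph{free intercept}: if $\vz\in K$, then $\vz+t\vone\in K$ for all $t\in\R$. Convex examples include affine functions, polynomials of bounded degree, monotone functions, $1$-Lipschitz functions, and norm-constrained linear or kernel predictors with an unconstrained bias.

For $\vr\in\R^n$ and an integer $1\le k\le n$, let $R_k(\vr)$ be the average of the $k$ largest values among $|r_1|,\dots,|r_n|$, and let
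\[
\OPT_k(\vy):=\min_{\vz\in K}R_k(\vz-\vy).
\]
A \emph{mechanism} maps a vector $\vy$ of reported labels to a random vector $\vz(\vy)\in K$. As in~\cite{PT13,FW13}, the cost of an agent is her expected absolute error.

\begin{definition}[truthfulness and approximation ratio]
A mechanism is \emph{truthful} if for all $\vy\in\R^n$, $i\in[n]$ and $t\in\R$,
\[
\E|z_i(\vy)-y_i|\le \E|z_i(t,\vy_{-i})-y_i| .
\]
It has \emph{ratio} $\rho$ for the top-$k$ loss if $\E R_k(\vz(\vy)-\vy)\le\rho\,\OPT_k(\vy)$ for all $\vy$.
\end{definition}

For deterministic mechanisms, \cite{CPPS18} uses a stronger requirement: no misreport may help agent $i$ under any single-peaked preference over $z_i$ with peak $y_i$. We call such mechanisms \emph{ordinally truthful}.

\medskip
\noindent\textbf{Overview of Prior Results.} Three results are closest to ours.
\begin{itemize}
\item \textbf{Least absolute deviations.} For convex $K$, minimizing $\|\vz-\vy\|_1$ with a strictly convex tie-break is ordinally truthful~\cite{DFP10,CPPS18}. Since $\|\vr\|_1/n\le R_k(\vr)\le\|\vr\|_1/k$, its ratio is at most $n/k$.
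\item \textbf{Squared loss.} Weighting the absolute deviations by square roots of leverage scores approximates the squared loss within one plus the number of parameters. This is optimal among deterministic and universally truthful mechanisms~\cite{HPMTC26}. Converting a squared-loss guarantee to $R_k$ by comparing norms loses a factor polynomial in $n$.
\item \textbf{Constant functions.} For $k=1$, the optimal ratios are $2$ for deterministic mechanisms and $3/2$ for randomized ones. The latter is attained by a lottery over the two extreme reports and their midpoint~\cite{PT13}. The same two ratios are optimal for the squared loss~\cite{FW13}.
\end{itemize}

\medskip
\noindent\textbf{The Band Mechanism.} A \emph{band} is a pair $B=(\vm,a)\in K\times[0,\infty)$. Its \emph{radius} is $a$, and its \emph{edges} are $\vm\pm a\vone\in K$. The \emph{excess} of report $j$ is
\[
e_j(B):=(|m_j-y_j|-a)_+ ,
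\]
and $\Phi(B):=\sum_j e_j(B)$ is the total excess. For $k\ge2$, set
\begin{equation}
\label{eq:params}
p:=\frac1k,\qquad c:=2(k-1),\qquad \pi(\kappa):=\frac{c}{(\kappa+c)^2}\quad(\kappa\ge0).
\end{equation}
The mechanism makes the following random choices independently.
\begin{enumerate}
\item Put each agent in a set $H$ with probability $p$. Call the agents in $H$ \emph{hard} and the others \emph{soft}.
\item Draw a \emph{price} $\kappa>0$ with density $\pi$, and solve
\begin{equation}
\label{eq:program}
\text{minimize }\ \kappa a+\Phi(B)\quad\text{over bands } B \text{ with } e_j(B)=0\text{ for all }j\in H .
\end{equation}
Among the minimizers, take the one for which $(\vm,a)$ has least Euclidean norm.
\item Return $\vm+a\vone$ or $\vm-a\vone$, with probability $1/2$ each.
\end{enumerate}
For $k=1$, the first two steps are replaced by taking any band of least radius with $\Phi(B)=0$.

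Program~\eqref{eq:program} is a variant of $\nu$-support vector regression~\cite{SSWB00}. The last step extends the use of the two extreme reports in~\cite{PT13}. It deliberately wastes accuracy in order to create incentives, in the spirit of money burning~\cite{HR08}. The density $\pi$ is a shifted equal-revenue density, familiar from auction theory.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The all-ones vector is $\vone$, and $(t,\vy_{-i})$ is $\vy$ with its $i$th entry replaced by $t$. We put $\mu(\kappa):=-\pi'(\kappa)=2c/(\kappa+c)^3$. Integrals are with respect to $\kappa$, and are over $(0,\infty)$ unless limits are shown.

\section{Main Results}
\label{sec:main}

\begin{thm}
\label{thm:main}
Let $K\subseteq\R^n$ be a nonempty closed set with a free intercept, and let $1\le k\le n$. If $K$ is convex, or if $k=1$, then the band mechanism is truthful, and for every $\vy\in\R^n$,
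\[
\E R_k(\vz(\vy)-\vy)\le\Big(4-\frac2k\Big)\OPT_k(\vy).
\]
\end{thm}

\begin{thm}
\label{thm:lower}
Let $N$ be an even integer with $2\le N\le\min\{d+2,\,n/k\}$. There are $x_1,\dots,x_n\in\R^d$ such that, for the class of affine functions and the top-$k$ loss,
\begin{enumerate}
\item[(a)] every truthful mechanism has ratio at least $2-4/(N+2)$;
\item[(b)] every deterministic truthful mechanism has ratio at least $\sqrt N$;
\item[(c)] every deterministic ordinally truthful mechanism has ratio at least $N$.
\end{enumerate}
\end{thm}

Thus the best ratio that holds for all $n$ and $d$ is exactly $2$ for the maximum loss, and lies between $2$ and $4-2/k$ in general. Parts (b) and (c) are counterparts of the squared-loss lower bound in~\cite{HPMTC26}. Part (c) shows that the earlier ratio $n/k$ cannot be improved by deterministic ordinally truthful rules when $n/k$ is an even integer and $d$ is large.

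\begin{cor}
\label{cor:lq}
Let $K$ be convex and $1\le q<\infty$. The band mechanism with $k=\lceil n^{1/q}\rceil$ satisfies
\[
\E\|\vz(\vy)-\vy\|_q\le 4\,n^{(q-1)/q^2}\min_{\vz\in K}\|\vz-\vy\|_q .
\]
\end{cor}

The rest of this section explains the mechanism, and Section~\ref{sec:formal} gives the formal argument. Two kinds of manipulation must be prevented; Appendix~\ref{app:examples} has an example of each.
\begin{enumerate}
\item An agent whose error affects the minimizer of $R_k$ can pull the fit toward her label by exaggerating.
\item Once the output is an edge of a band, she can instead try to narrow the band. The optimal radius can be very sensitive to one report, and can move in either direction.
\end{enumerate}

\subsection{Manipulating the Fit}
\label{sec:fit}

If the mechanism selects the band $(\vm,a)$, then an agent with true label $y_i$ has cost
\begin{equation}
\label{eq:flat}
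\tfrac12|m_i+a-y_i|+\tfrac12|m_i-a-y_i|=\max\{a,|m_i-y_i|\}=a+(|m_i-y_i|-a)_+ .
\end{equation}
An agent inside the band therefore does not care where its center is. When $k=1$ every truthful agent is inside, and her cost equals the quantity that the mechanism minimizes. This is the alignment of interests behind Groves mechanisms~\cite{G73}, obtained here without payments.

\begin{prop}
\label{prop:max}
For $k=1$, the band mechanism is truthful and has ratio $2$, whether or not $K$ is convex. It remains truthful if agents also report their features, provided a band of least radius exists for every profile of reports.
\end{prop}

\begin{proof}
Under truthful reports the radius is $\OPT_1(\vy)$. By~\eqref{eq:flat} this is every agent's cost, and both edges have maximum error at most $2\,\OPT_1(\vy)$. Suppose agent $i$ misreports. Let $a'$ be the new radius, and let $\vm'$ be the new center evaluated at the true features. All other agents lie in the new band, so her cost is
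\[
\max\{a',|m'_i-y_i|\}\ge\|\vm'-\vy\|_\infty\ge\OPT_1(\vy). \qedhere
\]
\end{proof}

\subsection{Manipulating the Radius}
\label{sec:radius}

For $k>1$ some agents must be left outside the band, and interests are no longer aligned. The random price handles this as follows. Let $G(\kappa)$ be the optimal value of~\eqref{eq:program}. The optimal radius is the derivative of $G$, so the expected radius given $H$ is $\int G\mu$. Unlike the radius, the value $G$ is stable under a change of one report.

This stability comes from the free intercept. For $\delta\ge0$, the operation
\begin{equation}
\label{eq:widen}
(\vm,a)\ \mapsto\ \big(\vm\pm\tfrac\delta2\vone,\ a+\tfrac\delta2\big)
\end{equation}
moves one edge outward by $\delta$ and leaves the other in place. It increases no excess, and it adds $\kappa\delta/2$ to the term $\kappa a$.

\begin{lem}[Lemma~\ref{lem:move} informal]
\label{lem:move-informal}
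Suppose an agent understates her disagreement with the others, so that when she is hard, the edge she supports stops at distance $L$ from her label. Then $G(\kappa)$ decreases by at most $L$ when she is soft, and by at most $\kappa L/2$ when she is hard.
\end{lem}

The understatement thus saves her at most $\int(1-p+p\kappa/2)L\mu$ in expected radius. It costs her at least $p\int L\pi$, because when she is hard she now falls outside the band. The parameters~\eqref{eq:params} make these two amounts equal:
\begin{equation}
\label{eq:balance}
\Big(1-p+\frac{p\kappa}{2}\Big)\mu(\kappa)=\frac p2(\kappa+c)\,\mu(\kappa)=p\,\pi(\kappa).
\end{equation}

An agent can also pull the edge that is farther from her label, hoping that the nearer edge moves toward her. Ruling this out is the most delicate part of the proof. It uses~\eqref{eq:balance} again, together with the monotonicity of the radius in the price.

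\begin{prop}[Propositions~\ref{prop:relax} and~\ref{prop:pull} informal]
In expectation, an agent gains nothing by weakening her pull on one edge, and nothing by pulling the other edge beyond her label.
\end{prop}

Finally, the price has infinite mean, and a high price produces a narrow band with large excess. However, the excess grows only when the radius shrinks, at the exchange rate $\kappa$. The tail of $\pi$ is just light enough to give $\E\Phi\le c\,\E a$.

\section{Formal Analysis}
\label{sec:formal}

Throughout this section, $K$ is convex and $k\ge2$. Theorem~\ref{thm:main} and Corollary~\ref{cor:lq} are deduced from the results below in Appendix~\ref{app:main}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{A Bound on the Radius and the Excess}

The following lemma applies to every program we consider. Its proof is in Appendix~\ref{app:price}.

\begin{lem}
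\label{lem:price}
Let $\Psi\ge0$ be a function on a set of bands that vanishes on at least one of them. Suppose that for each $\kappa>0$, the band $B(\kappa)$ minimizes $\kappa a+\Psi$ on this set. Denote its radius by $a(\kappa)$ and the minimum by $G(\kappa)$, and put $G(0)=0$. Then $a(\cdot)$ is bounded and nonincreasing, and $G(\kappa)=\int_0^\kappa a$. For $0\le\kappa_1\le\kappa_2\le\infty$,
\begin{equation}
\label{eq:parts}
\int_{\kappa_1}^{\kappa_2}a\pi=(G\pi)(\kappa_2)-(G\pi)(\kappa_1)+\int_{\kappa_1}^{\kappa_2}G\mu ,
\end{equation}
where $(G\pi)(\infty)=0$. Moreover, $\int\Psi(B(\kappa))\,\pi\le c\int a\pi$.
\end{lem}

Comparing~\eqref{eq:program} with a band around an optimal predictor gives the next bound; see Appendix~\ref{app:accuracy}.

\begin{prop}
\label{prop:accuracy}
The band selected by the mechanism satisfies
\[
\E a\le\OPT_k(\vy)\qquad\text{and}\qquad \E\Phi\le2(k-1)\OPT_k(\vy).
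\]
\end{prop}

\subsection{A Bound on the Gain from Misreporting}

Fix an agent $i$, the reports of the other agents, and the set $H\setminus\{i\}$. Let $\mathcal X$ be the closed convex set of bands with $e_j=0$ for all $j\in H\setminus\{i\}$. For $B=(\vm,a)\in\mathcal X$, define
\[
J_\kappa(B):=\kappa a+\sum_{j\ne i}e_j(B),\qquad u(B):=m_i+a,\qquad l(B):=m_i-a .
\]
To separate her effects on the two edges, we allow agent $i$, in the analysis only, to report an interval $I=[\alpha,\beta]$. Her excess is then the distance from $[l(B),u(B)]$ to $I$:
\[
D_I(B):=(\alpha-u(B))_++(l(B)-\beta)_+ .
\]
The \emph{soft program} minimizes $J_\kappa+D_I$ over $\mathcal X$. The \emph{hard program} minimizes $J_\kappa$ over $\{B\in\mathcal X:D_I(B)=0\}$. Both are feasible convex programs with compact sublevel sets. For $w\in\{\sft,\hrd\}$ (soft or hard), let $B^w_I(\kappa)$ be the minimizer of least norm and $G^w_I(\kappa)$ the optimal value.\footnote{The map $\kappa\mapsto B^w_I(\kappa)$ is measurable. It is the pointwise limit, as $\eta\downarrow0$, of the minimizers obtained by adding $\eta\|(\vm,a)\|_2^2$ to the objective, and these are continuous in $\kappa$.} Lemma~\ref{lem:price} applies to both programs, since a wide enough band has no excess.

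Let $y$ be the true label of agent $i$, and set
\[
\ell(B):=\max\{a,|m_i-y|\},\qquad
C(I):=(1-p)\int\ell(B^\sft_I)\,\pi+p\int\ell(B^\hrd_I)\,\pi .
\]
By~\eqref{eq:flat}, $C([t,t])$ is her expected cost when she reports $t$, conditional on $H\setminus\{i\}$.

The formal version of Lemma~\ref{lem:move-informal} describes what happens when one endpoint of $I$ moves inward. It is proved in Appendix~\ref{app:move}.

\begin{lem}
\label{lem:move}
Let $I=[\alpha,\beta]$ and $0<\delta\le\beta-\alpha$, and let $I'$ be $[\alpha+\delta,\beta]$ or $[\alpha,\beta-\delta]$. Fix $\kappa>0$, and put
\[
g:=D_{I'}-D_I,\qquad L:=g(B^\hrd_I),\qquad \Delta_w:=G^w_{I'}-G^w_I .
\]
\begin{enumerate}
\item[(i)] Let $w\in\{\sft,\hrd\}$, $B=B^w_I$ and $B'=B^w_{I'}$. If $B\ne B'$, then
\begin{align*}
\alpha\le u(B)<u(B')\le\alpha+\delta&\quad\text{when }I'=[\alpha+\delta,\beta],\\
\beta-\delta\le l(B')<l(B)\le\beta&\quad\text{when }I'=[\alpha,\beta-\delta].
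\end{align*}
\item[(ii)] $0\le\Delta_\sft\le L$ and $0\le\Delta_\hrd\le\kappa L/2$.
\item[(iii)] If $B^\sft_I\ne B^\hrd_I$, then $\Delta_\sft\in\{0,\delta\}$.
\end{enumerate}
\end{lem}

We pass from the true report $[y,y]$ to a false report $[t,t]$, with $t<y$, through the interval $[t,y]$. The first move weakens the agent's pull on the upper edge, and the second strengthens her pull on the lower edge. The two propositions below are proved in Appendices~\ref{app:relax} and~\ref{app:pull}.

\begin{prop}
\label{prop:relax}
If $t<y$, then $C([y,y])\le C([t,y])$.
\end{prop}

\begin{prop}
\label{prop:pull}
If $t<y$, then $C([t,y])\le C([t,t])$.
\end{prop}

\section{Conclusion}

Truthful regression can approximate the top-$k$ loss within a universal constant over every closed convex class with a free intercept, and randomization is necessary for this. For the maximum loss, the best universal constant is $2$. For $k\ge2$ we have only located it between $2$ and $4-2/k$. Our guarantees hold in expectation and assume that agents minimize their expected absolute error. We do not know whether the free intercept can be dropped, or whether convexity is needed for a ratio independent of $k$.

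\begin{thebibliography}{99}

\bibitem{BT26} Z. Barak and I. Talgam-Cohen. Ex-ante versus ex-post: Egalitarian facility location mechanism design. arXiv:2608.14499, 2026.

\bibitem{CPPS18} Y. Chen, C. Podimata, A. D. Procaccia, and N. Shah. Strategyproof linear regression in high dimensions. In \emph{ACM EC}, 2018.

\bibitem{DFP10} O. Dekel, F. Fischer, and A. D. Procaccia. Incentive compatible regression learning. \emph{Journal of Computer and System Sciences}, 76:759--777, 2010.

\bibitem{FLYH17} Y. Fan, S. Lyu, Y. Ying, and B.-G. Hu. Learning with average top-$k$ loss. In \emph{NeurIPS}, 2017.

\bibitem{FW13} M. Feldman and Y. Wilf. Strategyproof facility location and the least squares objective. In \emph{ACM EC}, 2013. See also arXiv:1108.1762.

\bibitem{G73} T. Groves. Incentives in teams. \emph{Econometrica}, 41(4):617--631, 1973.

\bibitem{HR08} J. D. Hartline and T. Roughgarden. Optimal mechanism design and money burning. In \emph{STOC}, 2008.

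\bibitem{HI26} J. Hastings and M. Ivkov. Maximum-cost strategic facility location: The limits of randomization. arXiv:2608.16019, 2026.

\bibitem{HPMTC26} Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe, and Y. Chen. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

\bibitem{LSWZ10} P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{ACM EC}, 2010.

\bibitem{NPS26} K. T. Nguyen, L. Perotin, and B. Simon. Strategic facility location in Euclidean spaces. arXiv:2609.05132, 2026.

\bibitem{PP04} J. Perote and J. Perote-Pe\~na. Strategy-proof estimators for simple regression. \emph{Mathematical Social Sciences}, 47(2):153--176, 2004.

\bibitem{PT13} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

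\bibitem{RU00} R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{SSWB00} B. Sch\"olkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett. New support vector algorithms. \emph{Neural Computation}, 12(5):1207--1245, 2000.

\bibitem{WM19} R. C. Williamson and A. K. Menon. Fairness risk measures. In \emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Examples of Manipulation}
\label{app:examples}

\begin{example}
\textbf{Minimizing the top-$k$ loss is not truthful.} Take constant functions, $k=1$, and two agents with labels $0$ and $2$. The minimizer is $1$. By reporting $4$, the second agent moves it to her true label.
\end{example}

Solving~\eqref{eq:program} with $H=\emptyset$ and the fixed price $\kappa=k$ gives a band whose center minimizes $R_k$~\cite{RU00}. It is natural to return a random edge of this band, but that rule can also be manipulated.

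\begin{example}
\textbf{A fixed price is not truthful.} Take affine functions on $\R$, $\kappa=k=4$, and six reports
\[
(0,t),\quad(2,1),\quad(7,2),\quad(4,-1),\quad(4,-1),\quad(4,-1),
\]
where $t\in\{1,2\}$. Let $f^+$ and $f^-=f^+-2a$ be the edges of a band. Since $f^+$ is affine,
\[
4a+\Phi\ge4a+\tfrac12(t-f^+(0))+\tfrac12(1-f^+(2))+(2-f^+(7))+2(f^-(4)+1)=\frac{t+9}{2}.
\]
Equality holds exactly when $f^+(0)=t$, $f^+(2)=1$ and $f^-(4)=-1$. Suppose the first agent has true label $1$. If she reports $t=1$, the band at her feature is $[-1,1]$ and her cost is $1$. If she reports $t=2$, it is $[1,2]$ and her cost is $1/2$.
\end{example}

\section{Proof of Lemma~\ref{lem:price}}
\label{app:price}

\begin{proof}
Let $a_0$ be the radius of a band on which $\Psi$ vanishes. Then $0\le\kappa a(\kappa)\le G(\kappa)\le\kappa a_0$. Hence $a(\cdot)$ is bounded, $G$ is continuous at $0$, and $G\pi\to0$ at infinity. The function $G$ is a minimum of affine functions of $\kappa$, so it is concave, and $a(\kappa)$ is a supergradient at $\kappa$. Therefore $a(\cdot)$ is nonincreasing and $G(\kappa)=\int_0^\kappa a$. Integration by parts gives~\eqref{eq:parts}.

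For the last claim, note that $\Psi(B(\kappa))=\int_0^\kappa a-\kappa a(\kappa)$ and $\int_\kappa^\infty\pi=c/(\kappa+c)$. By Fubini's theorem, for every finite $T$,
\[
\int_0^T\Psi(B(\kappa))\,\pi
=\int_0^Ta(\kappa)\Big(\int_\kappa^T\pi-\kappa\pi(\kappa)\Big)
\le\int_0^Ta(\kappa)\Big(\frac{c}{\kappa+c}-\frac{c\kappa}{(\kappa+c)^2}\Big)
=c\int_0^Ta\pi .
\]
Now let $T\to\infty$.
\end{proof}

\section{Proof of Proposition~\ref{prop:accuracy}}
\label{app:accuracy}

\begin{proof}
Let $\vz^*$ attain $\OPT_k(\vy)$, let $\tau$ be the $k$th largest of the numbers $|z_j^*-y_j|$, and put $e_j^*:=(|z_j^*-y_j|-\tau)_+$. Then
\[
\OPT_k(\vy)=\tau+\frac1k\sum_je_j^* .
\]
Start from the band $(\vz^*,\tau)$. For each $j\in H$, use~\eqref{eq:widen} to move the edge on the side of $y_j$ outward by $e_j^*$. The resulting band is feasible for~\eqref{eq:program}, so
\[
G(\kappa)\le\kappa\Big(\tau+\frac12\sum_{j\in H}e_j^*\Big)+\sum_{j\notin H}e_j^* .
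\]
We have $\int\kappa\mu=\int\pi=1$ and $\int\mu=\pi(0)=1/c$. By~\eqref{eq:parts},
\[
\E[a\mid H]=\int G\mu\le\tau+\frac12\sum_{j\in H}e_j^*+\frac1c\sum_{j\notin H}e_j^* .
\]
After averaging over $H$, the coefficient of each $e_j^*$ is $p/2+(1-p)/c=1/k$. Thus $\E a\le\OPT_k(\vy)$. The last claim of Lemma~\ref{lem:price}, with $\Psi=\Phi$, gives $\E\Phi\le c\,\E a\le2(k-1)\OPT_k(\vy)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:move}}
\label{app:move}

We first record two facts.

\smallskip
\noindent\emph{Exact penalty.} If $B\in\mathcal X$ has $D_I(B)>0$, then~\eqref{eq:widen} turns it into a band in $\mathcal X$ with $D_I=0$, and increases $J_\kappa$ by at most $\kappa D_I(B)/2$. So the hard program has the same minimizers as $J_\kappa+\kappa D_I$ on $\mathcal X$. Both programs therefore minimize $J_\kappa+WD_I$ on $\mathcal X$, with $W=1$ in the soft case and $W=\kappa$ in the hard case.

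\smallskip
\noindent\emph{Segments.} Given a convex objective, call one band \emph{better} than another if it has a smaller objective value, or the same value and a smaller norm. Let $B^*$ be the minimizer of least norm, and let $B\ne B^*$. Then every band strictly between $B$ and $B^*$ is better than $B$. This follows from convexity if $B$ is not a minimizer, and from strict convexity of the squared norm if it is. Consequently, if two convex objectives differ by a constant near the least-norm minimizer of one of them, they have the same least-norm minimizer.

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Negating $K$ and all reports exchanges the two choices of $I'$. So we may assume that $I'=[\alpha,\beta-\delta]$. Then
\[
g(B)=\big(\min\{l(B),\beta\}-(\beta-\delta)\big)_+\in[0,\delta].
\]

\emph{Part (i).} Let $F=J_\kappa+WD_I$, so that $B$ minimizes $F$ and $B'$ minimizes $F+Wg$. Adding the two optimality inequalities gives $g(B')\le g(B)$. If equality holds, then both bands minimize both objectives, and the tie-break forces $B=B'$. Thus $B\ne B'$ implies $g(B')<g(B)$, and hence $l(B')<l(B)$. If $l(B)>\beta$, then $g$ is constant near $B$. If $l(B')<\beta-\delta$, then $g$ is constant near $B'$. In either case the segment fact would give $B=B'$. This proves (i).

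\emph{Part (ii).} We first show that $g(B^\sft_I)=L$. There are three cases.
\begin{itemize}
\item If $D_I(B^\sft_I)=0$, then $B^\sft_I$ is feasible for the hard program. The two objectives agree on the hard feasible set, so $B^\sft_I=B^\hrd_I$.
\item If $l(B^\sft_I)>\beta$, then $l(B^\hrd_I)=\beta$. Otherwise $l(B^\hrd_I)<\beta$, and some band strictly between the two has $l=\beta$, hence $D_I=0$. That band is better than $B^\hrd_I$ for the soft objective, and so also for the hard one, a contradiction. Thus $g$ equals $\delta$ at both bands.
\item If $u(B^\sft_I)<\alpha$, the same argument gives $u(B^\hrd_I)=\alpha$. Both bands have $l\le\alpha\le\beta-\delta$, so $g$ vanishes at both.
\end{itemize}
Since $D_{I'}\ge D_I$, we have $\Delta_\sft,\Delta_\hrd\ge0$. Evaluating the soft objective for $I'$ at $B^\sft_I$ gives $\Delta_\sft\le g(B^\sft_I)=L$. Moving the lower edge of $B^\hrd_I$ down by $L$ gives a feasible band for the hard program for $I'$, so $\Delta_\hrd\le\kappa L/2$.

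\emph{Part (iii).} If $B^\sft_I\ne B^\hrd_I$, we are in the second or third case above. By (i), $B^\sft_{I'}=B^\sft_I$. Hence $\Delta_\sft=g(B^\sft_I)\in\{0,\delta\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:relax}}
\label{app:relax}

\begin{proof}
Apply Lemma~\ref{lem:move} with $I=[t,y]$ and $I'=[y,y]$, regarding $L$ and $\Delta_w$ as functions of $\kappa$. By~\eqref{eq:flat}, $\ell(B)=a+D_{I'}(B)$. We compare the two terms separately.

In the soft case, either the band does not change or $u(B^\sft_I)<u(B^\sft_{I'})\le y$. Therefore $D_{I'}(B^\sft_{I'})\le D_{I'}(B^\sft_I)$. In the hard case, $D_{I'}(B^\hrd_{I'})=0$ and $D_{I'}(B^\hrd_I)=L$. By~\eqref{eq:parts}, passing from $I$ to $I'$ increases the expected radius in case $w$ by $\int\Delta_w\mu$. Hence
\begin{align*}
C(I')&\le C(I)+\int\big((1-p)\Delta_\sft+p\Delta_\hrd\big)\mu-p\int L\pi\\
&\le C(I)+\int L\Big[\Big(1-p+\frac{p\kappa}2\Big)\mu-p\pi\Big]=C(I),
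\end{align*}
where we used Lemma~\ref{lem:move}(ii) and then~\eqref{eq:balance}.
\end{proof}

\section{Proof of Proposition~\ref{prop:pull}}
\label{app:pull}

\begin{proof}
Fix a positive integer $M$ and put $\delta=(y-t)/M$. We lower the right endpoint of the reported interval from $y$ to $t$ in $M$ steps of length $\delta$.

Consider one step, from $I=[t,\beta]$ to $I'=[t,\beta-\delta]$, and use the notation of Lemma~\ref{lem:move}. For given $w$ and $\kappa$, let $B=B^w_I(\kappa)$ and $B'=B^w_{I'}(\kappa)$. Denote their radii by $a,a'$, and write $l=l(B)$ and $l'=l(B')$. Put $b:=(y-\beta)/2$ and
\[
\kappa_w:=\inf\{\kappa>0:\text{the radius of }B^w_I(\kappa)\text{ is less than }b\}\in[0,\infty].
\]
The radius is nonincreasing in the price, so $a\ge b$ for $\kappa<\kappa_w$ and $a<b$ for $\kappa>\kappa_w$. Define the bounded function
\[
Z_w(\kappa):=
\begin{cases}
a'-a, & \kappa<\kappa_w,\\
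(l-l')-(a'-a), & \kappa>\kappa_w .
\end{cases}
\]
The single price $\kappa_w$ has probability zero and is ignored.

\medskip
\noindent\underline{Part 1: $Z_w$ bounds the change in cost.} We claim that
\begin{equation}
\label{eq:step}
\ell(B')\ge\ell(B)+Z_w(\kappa)-\varepsilon,
\end{equation}
where $\varepsilon=0$ if $B=B'$, and $\varepsilon=\beta-l$ otherwise. If $B=B'$, then $Z_w(\kappa)=0$ and the claim is trivial. Otherwise Lemma~\ref{lem:move}(i) gives $\beta-\delta\le l'<l\le\beta\le y$. Thus $0\le\varepsilon\le\delta$, and
\[
\ell(B)=\max\{a,\ y-l-a\},\qquad \ell(B')=\max\{a',\ y-l'-a'\}.
\]
Note that $y-l-a=2b+\varepsilon-a$. If $\kappa<\kappa_w$, then $\ell(B)\le a+\varepsilon$ and $\ell(B')\ge a'$. If $\kappa>\kappa_w$, then $\ell(B)=y-l-a$ and $\ell(B')\ge y-l'-a'$. Both cases give~\eqref{eq:step}.

\medskip
\noindent\underline{Part 2: $Z_w$ has nonnegative mean.} We claim that
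\begin{equation}
\label{eq:mean}
(1-p)\int Z_\sft\pi+p\int Z_\hrd\pi\ge0 .
\end{equation}
Apply~\eqref{eq:parts} to the programs for $I$ and $I'$, on each side of $\kappa_w$. This gives
\begin{equation}
\label{eq:Z}
\int Z_w\pi=2(\Delta_w\pi)(\kappa_w)+\int_0^{\kappa_w}\Delta_w\mu-\int_{\kappa_w}^\infty\Delta_w\mu+\int_{\kappa_w}^\infty(l-l')\pi .
\end{equation}
By Lemma~\ref{lem:move}, $\Delta_w\ge0$ and $l-l'\ge0$.

In the hard case, $l-l'=L$. Indeed, if $l\le\beta-\delta$, then $L=0$ and $B=B'$ by Lemma~\ref{lem:move}(i). If $l>\beta-\delta$, then $L=l-(\beta-\delta)$, and feasibility of $B'$ together with Lemma~\ref{lem:move}(i) forces $l'=\beta-\delta$. Since $\Delta_\hrd\le\kappa L/2$, equation~\eqref{eq:Z} yields
\begin{equation}
\label{eq:Zhard}
\int Z_\hrd\pi\ge\int_{\kappa_\hrd}^\infty L\Big(\pi-\frac\kappa2\mu\Big).
\end{equation}

In the soft case, we show that
\begin{equation}
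\label{eq:Zsoft}
\int Z_\sft\pi\ge-\int_{\kappa_\hrd}^\infty L\mu .
\end{equation}
If $\kappa_\sft\ge\kappa_\hrd$, this follows from~\eqref{eq:Z} and $0\le\Delta_\sft\le L$. Suppose that $\kappa_\sft<\kappa_\hrd$. For prices between these two values, $B^\sft_I$ has radius less than $b$ and $B^\hrd_I$ has radius at least $b$, so the two bands differ. By Lemma~\ref{lem:move}(iii), $\Delta_\sft$ takes only the values $0$ and $\delta$ on $(\kappa_\sft,\kappa_\hrd)$. It is continuous on $[0,\infty)$ by Lemma~\ref{lem:price}, so it equals $\Delta_\sft(\kappa_\sft)$ throughout this interval. Consequently,
\[
\int_{\kappa_\sft}^{\kappa_\hrd}\Delta_\sft\mu\le(\Delta_\sft\pi)(\kappa_\sft).
\]
The first term of~\eqref{eq:Z} therefore covers this part of the negative integral. On the remaining part we use $\Delta_\sft\le L$, which proves~\eqref{eq:Zsoft}.

Combining~\eqref{eq:Zhard}, \eqref{eq:Zsoft} and~\eqref{eq:balance} gives~\eqref{eq:mean}.

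\medskip
\noindent\underline{Part 3: summing over the steps.} Fix $w$ and $\kappa$. After a step in which the band changes, its lower edge at agent $i$ is at least the current right endpoint, by Lemma~\ref{lem:move}(i). Every later step preserves this property, whether or not the band changes. So any later change starts from $l=\beta$ and has $\varepsilon=0$. The errors $\varepsilon$ therefore sum to at most $\delta$ over all $M$ steps.

Sum~\eqref{eq:step} over the steps, average over $w$ and $\kappa$, and apply~\eqref{eq:mean} to each step. We obtain $C([t,t])\ge C([t,y])-\delta$. Letting $M\to\infty$ finishes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:lq}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $k=1$ is Proposition~\ref{prop:max}. Let $k\ge2$. By Propositions~\ref{prop:relax} and~\ref{prop:pull}, conditional on $H\setminus\{i\}$, no report below her label helps agent $i$. Negating $K$ and all reports gives the same conclusion for reports above her label. Averaging over $H\setminus\{i\}$ proves truthfulness.

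Either edge $\vz$ of the selected band satisfies
\begin{equation}
\label{eq:edge}
|z_j-y_j|\le2a+e_j\qquad\text{for all }j\in[n].
\end{equation}
Hence $R_k(\vz-\vy)\le2a+\Phi/k$. By Proposition~\ref{prop:accuracy}, the expectation of this bound is at most
\[
\Big(2+\frac{2(k-1)}k\Big)\OPT_k(\vy)=\Big(4-\frac2k\Big)\OPT_k(\vy). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
By~\eqref{eq:edge}, $\|\vz-\vy\|_q\le2n^{1/q}a+\Phi$. The bounds of Proposition~\ref{prop:accuracy} also hold trivially for $k=1$. Since $k-1\le n^{1/q}$, they give $\E\|\vz-\vy\|_q\le4n^{1/q}\OPT_k(\vy)$. By H\"older's inequality, $R_k(\vr)\le k^{-1/q}\|\vr\|_q\le n^{-1/q^2}\|\vr\|_q$ for every $\vr$, and the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
\underline{The features.} Choose signs $\sigma_1,\dots,\sigma_N\in\{\pm1\}$ that sum to zero. The hyperplane $\{\vz\in\R^N:\sum_j\sigma_jz_j=0\}$ has a basis consisting of $\vone$ and $N-2$ other vectors. Use these other vectors as feature columns, and pad with zero columns. This gives $N$ points in $\R^d$ on which the affine functions realize exactly this hyperplane. Divide the agents into $N$ groups of size at least $k$, and place group $j$ at the $j$th point.

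Consider only profiles in which the members of each group report the same label. For these profiles, $R_k$ is the maximum error over the groups. A group cannot gain by jointly changing its label. To see this, change the reports one at a time. No change helps the member who makes it, and all members have the same cost. This standard argument~\cite{LSWZ10} also applies to a common single-peaked preference.

Multiplying the $j$th label and prediction by $\sigma_j$, we obtain a mechanism for $N$ agents with outputs in $\{\vz:\sum_jz_j=0\}$. It inherits the relevant form of truthfulness, and it has ratio $\rho$ for the maximum loss, where we may assume that $\rho$ is finite. Write $\vr(\vy)=\vy-\vz(\vy)$. If $\sum_jy_j=s\ge0$, then the optimum is $s/N$, so
\begin{equation}
\label{eq:lb}
\sum_jr_j=s\qquad\text{and}\qquad\E\|\vr\|_\infty\le\frac{\rho s}{N}.
\end{equation}

\medskip
\noindent\underline{Averaging over profiles.} Let $\Lambda_s=\{\vy\in\mathbb Z^N:\sum_jy_j=s\}$, and let $\bm e_j$ be the $j$th standard basis vector. The abelian group $\Lambda_0$ has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded functions. Translating this mean to the coset $\Lambda_s$ gives a mean $\mathcal M_s$. By invariance, for every $j$ and every bounded function $h$ on $\Lambda_{s-1}$,
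\[
\mathcal M_s[h(\,\cdot-\bm e_j)]=\mathcal M_{s-1}[h].
\]
All functions averaged below are bounded on each $\Lambda_s$, by~\eqref{eq:lb}. When the true profile is $\vy-\bm e_j$, agent $j$ may report $y_j$. Truthfulness therefore gives
\begin{equation}
\label{eq:ic}
\E|r_j(\vy-\bm e_j)|\le\E|r_j(\vy)-1| .
\end{equation}

\medskip
\noindent\underline{Part (a).} Let $Q=|\{j:r_j\ge1\}|$ and $A(s)=\mathcal M_s[\E\|\vr\|_1]$. By~\eqref{eq:lb}, $0\le A(s)\le\rho s$. We have $\sum_j|r_j-1|\le\|\vr\|_1+N-2Q$. Summing~\eqref{eq:ic} over $j$ and applying $\mathcal M_s$ thus gives
\[
A(s-1)\le A(s)+N-2\mathcal M_s[\E Q].
\]
Summing over $s=1,\dots,S$, we get
\[
\frac1S\sum_{s=1}^S\mathcal M_s[\E Q]\le\frac{N+\rho}{2}.
\]
On the other hand, $Q\|\vr\|_\infty\ge s-N$ on $\Lambda_s$. For $s>N$, the Cauchy--Schwarz inequality gives $\E Q\cdot\E\|\vr\|_\infty\ge s-N$, so $\E Q\ge(N/\rho)(1-N/s)$. Letting $S\to\infty$ yields $\rho(N+\rho)\ge2N$. Either $\rho>2$, or $\rho\ge2N/(N+2)=2-4/(N+2)$.

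\medskip
\noindent\underline{Part (b).} For a deterministic mechanism we may square~\eqref{eq:ic}. Put $V(s)=\mathcal M_s[\|\vr\|_2^2]$. Summing over $j$ and applying $\mathcal M_s$ gives $V(s-1)\le V(s)-2s+N$. Hence
\begin{equation}
\label{eq:V}
V(S)\ge S^2-NS .
\end{equation}
By~\eqref{eq:lb}, $V(S)\le\rho^2S^2/N$. Letting $S\to\infty$ gives $\rho\ge\sqrt N$.

\medskip
\noindent\underline{Part (c).} Let $\vy\in\Lambda_s$ with $s>0$. If agent $j$ reports $y_j-s$, the optimum becomes zero, so she receives the prediction $y_j-s$. If $z_j(\vy)>y_j$, some single-peaked preference with peak $y_j$ ranks $y_j-s$ strictly above $z_j(\vy)$. Ordinal truthfulness therefore forces $r_j\ge0$ for all $j$. It follows that $\|\vr\|_2^2\le s\|\vr\|_\infty\le\rho s^2/N$. Comparing with~\eqref{eq:V} as $S\to\infty$ gives $\rho\ge N$.
\end{proof}

\end{document}
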